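\documentclass{article}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}

\newcommand{\K}{\mathcal{K}}
\renewcommand{\O}{\mathcal{O}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\bfK}{\mathbf{K}\,}
\newcommand{\Not}{\mathbf{not}\,}
\newcommand{\KA}{\mathsf{KA}}
\newcommand{\OB}{\mathsf{OB}}
\newcommand{\head}{\mathit{head}}
\newcommand{\body}{\mathit{body}}
\newcommand{\Atmost}{\mathit{Atmost}}

\title{A Short Proof that Deciding Unfoundedness\\
in Hybrid MKNF Knowledge Bases is coNP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid MKNF knowledge bases join nonmonotonic rules with an ontology, and a
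solver for them can prune its search by detecting unfounded atoms. Killen and
You showed that deciding whether an atom is unfounded is coNP-hard, even if the
rules are normal and entailment from the ontology takes polynomial time. We give
a short proof of this result, directly from SAT and for the empty partition. We
use a single rule schema, chosen so that the self-reference in the definition of
unfounded sets disappears, and an ontology whose least models can be written
down explicitly. A small change proves their second lower bound, in which rules
are disjunctive and the approximation of the greatest unfounded set meets no
inconsistency.
\end{abstract}

\section{Introduction}

The hybrid MKNF knowledge bases of Motik and Rosati \cite{MR10} use Lifschitz's
logic of minimal knowledge and negation as failure \cite{Lif91} to give a joint
semantics to rules and a description logic (DL) ontology. To support constraint
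propagation, Ji et al.\ \cite{JLY17} carried the unfounded sets of logic
programming \cite{GRS91} over to knowledge bases with normal rules. Killen and
You \cite{KY21} extended the notion to disjunctive rules. Their main result is
that recognizing an unfounded atom is coNP-hard, already for normal rules and
polynomial entailment.

Their proof has two laborious parts. The ontology simulates three-valued
assignments, so its entailment relation has to be analysed separately for total
and non-total assignments. The sets of rules that might derive the goal atom
must then be narrowed down, in three rounds, to those that represent
assignments.

We avoid both parts. First, our rules have no positive bodies. With respect to
the empty partition, an atom is then unfounded exactly when no consistent choice
of rule heads entails it. Second, our ontology says only that complementary
literals exclude each other, and that the goal holds if every clause contains a
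true literal. Any set of atoms consistent with this ontology becomes a least
model after adding at most one atom. This one observation shows both that
entailment is polynomial and that the reduction is correct. The encoding adapts
a standard one from propositional abduction (see Section~\ref{related}), but the
only result the proof takes from elsewhere is the NP-hardness of SAT.

Section~\ref{prelim} fixes notation and Section~\ref{unfounded} recalls
unfounded sets. The lower bounds are proved in Section~\ref{compute}.
Section~\ref{related} compares the argument with earlier work, and
Section~\ref{conclusion} concludes. Numbered references to \cite{KY21} are to
its arXiv version.

\section{Preliminaries}\label{prelim}

A (ground) \emph{hybrid MKNF knowledge base} $\K=(\O,\P)$ has an ontology $\O$,
with first-order translation $\pi(\O)$, and a finite set $\P$ of rules
\[
\bfK a_1,\dots,\bfK a_k \leftarrow
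\bfK a_{k+1},\dots,\bfK a_m,\ \Not a_{m+1},\dots,\Not a_n \qquad (k\ge 1),
\]
where the $a_i$ are ground atoms. For such a rule $r$, the sets $\head(r)$,
$\body^+(r)$ and $\body^-(r)$ collect the atoms in the three groups, from left
to right. We call $\K$ \emph{normal} if $k=1$ in every rule. Outside of rules we
identify the $\mathbf{K}$-atom $\bfK a$ with $a$, so that $\KA(\K)$ is the set
of atoms occurring in $\P$. The \emph{objective knowledge} of
$S\subseteq\KA(\K)$ is
\[
\OB_{\O,S}=\{\pi(\O)\}\cup S .
\]
A class of knowledge bases has \emph{polynomial entailment} if a single
polynomial-time algorithm decides $\OB_{\O,S}\models a$ for every $\K=(\O,\P)$
in the class, every $S\subseteq\KA(\K)$ and every $a\in\KA(\K)$. As in
\cite{KY21}, we write ontologies as propositional formulas;
Remark~\ref{dl} gives their DL form.

A \emph{partition} is a pair $(T,F)$ of disjoint subsets of $\KA(\K)$. It is
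\emph{dependable} if $\OB_{\O,T}$ is consistent and entails no atom of $F$.

\section{Unfounded Sets}\label{unfounded}

A \emph{head-cut} $R$ selects some rules of $\P$ and one head atom from each of
them. Formally, it is a set of pairs $(r,h)$ with $r\in\P$ and $h\in\head(r)$ in
which no rule occurs twice. The set of selected atoms is $\head(R)$.

\begin{definition}[{\cite[Definition 3.1]{KY21}}]\label{def}
Let $(T,F)$ be a partition. Say that a head-cut $R$ \emph{derives} an atom $a$ if
\begin{enumerate}
\item $\OB_{\O,\,T\cup\head(R)}\models a$, and
\item $\OB_{\O,\,T\cup\head(R)}$ is consistent and entails no atom of $F$.
\end{enumerate}
A set $X\subseteq\KA(\K)$ is \emph{unfounded} w.r.t.\ $(T,F)$ if every head-cut
that derives an atom of $X$ contains a pair $(r,h)$ for which one of the
following holds:
\begin{enumerate}[i.]
\item $\body^+(r)\cap(F\cup X)\neq\emptyset$;
\item $\body^-(r)\cap T\neq\emptyset$;
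\item $\head(r)\cap T\neq\emptyset$.
\end{enumerate}
An atom is \emph{unfounded} if it lies in some unfounded set.
\end{definition}

Condition 1 is printed in \cite{KY21} without $T$, although the proofs there
include it. We only use $T=\emptyset$, where the two readings agree. For normal
rules and $T=\emptyset$, the definition also agrees with that of Ji et al.\
\cite{JLY17}.

The set $X$ refers to itself only through positive bodies. Without them there is
no need to search for $X$.

\begin{lemma}\label{lem}
If all rules of $\K$ have empty positive bodies, then $a\in\KA(\K)$ is unfounded
w.r.t.\ $(\emptyset,F)$ if and only if no head-cut derives $a$.
\end{lemma}

\begin{proof}
Each of the conditions i--iii intersects a set with the empty set, so none of
them ever holds. Hence a set is unfounded exactly when no head-cut derives any
of its members. In particular, $a$ lies in an unfounded set exactly when no
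head-cut derives $a$, in which case $\{a\}$ is such a set.
\end{proof}

\section{Computing Unfounded Sets}\label{compute}

The difficulty comes from the need to choose heads that are strong enough to
entail an atom and still consistent with the ontology.

\begin{example}
Let $\O=\{\neg(a\wedge b),\ (a\wedge b)\supset g\}$ and
$\P=\{\bfK a\leftarrow\Not g;\ \bfK b\leftarrow\Not g\}$. To entail $g$, a
head-cut must select both $a$ and $b$, which is inconsistent with $\O$. So $g$ is
unfounded w.r.t.\ $(\emptyset,\emptyset)$. If the second axiom is replaced by
$(a\vee b)\supset g$, then selecting $a$ alone derives $g$.
\end{example}

Reading $a$ and $b$ as complementary literals turns this example into a proof of
the main result, Proposition 4.1 of \cite{KY21}.

\begin{proposition}\label{main}
Deciding whether an atom is unfounded w.r.t.\ a dependable partition is
coNP-hard for a class of normal hybrid MKNF knowledge bases with polynomial
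entailment. This holds even for the partition $(\emptyset,\emptyset)$.
\end{proposition}

\begin{proof}
We reduce from unsatisfiability of CNF formulas, which is coNP-hard
\cite{Cook71}. Let $\varphi$ be a nonempty set of nonempty clauses, with set of
variables $V$. Write a new atom $\bar v$ in place of each literal $\neg v$, so
that clauses become subsets of $L=V\cup\{\bar v\mid v\in V\}$. Call a set of
atoms \emph{clash-free} if it includes no pair $\{v,\bar v\}$, and
\emph{covering} if it meets every clause. The literals of a set can be made true
together exactly when the set is clash-free. Thus $\varphi$ is satisfiable if
and only if some subset of $L$ is clash-free and covering.

Take a new atom $g$, let $\gamma$ be the formula
$\bigl(\bigwedge_{C\in\varphi}\bigvee_{\ell\in C}\ell\bigr)\supset g$, and
construct in polynomial time the normal knowledge base $\K=(\O,\P)$ with
\[
\O=\{\gamma\}\cup\{\neg(v\wedge\bar v)\mid v\in V\},
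\qquad
\P=\{\bfK\ell\leftarrow\Not g\mid \ell\in L\}.
\]

(1) \emph{Entailment is polynomial.} For $S\subseteq\KA(\K)=L\cup\{g\}$, put
$S^*=S\cup\{g\}$ if $S$ is covering, and $S^*=S$ otherwise. Every model of
$S\cup\{\gamma\}$ makes $S^*$ true. Since $g$ is in no clause, making exactly
$S^*$ true gives such a model. This least model satisfies the remaining axioms
if $S$ is clash-free, and otherwise no model of $S$ does. Therefore
\begin{equation}\label{key}
\begin{gathered}
\OB_{\O,S}\text{ is consistent if and only if $S$ is clash-free,}\\
\text{and in that case }\OB_{\O,S}\models a\text{ if and only if }a\in S^*.
\end{gathered}
\end{equation}
As an inconsistent theory entails every atom, (\ref{key}) decides entailment in
polynomial time. With $S=\emptyset$ it shows that $(\emptyset,\emptyset)$ is
dependable.

(2) \emph{The reduction is correct.} The sets $\head(R)$ are precisely the
subsets of $L$, and $g\notin L$. So by (\ref{key}), a head-cut $R$ derives $g$
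if and only if $\head(R)$ is clash-free and covering. By Lemma~\ref{lem}, $g$ is
unfounded w.r.t.\ $(\emptyset,\emptyset)$ if and only if $\varphi$ is
unsatisfiable.
\end{proof}

\begin{remark}\label{dl}
The hardness persists if the DL itself is required to be tractable. Fix an
individual $o$, read each atom $p$ as $A_p(o)$, take a concept name $B_C$ for
each clause, and use the inclusions
\[
A_v\sqcap A_{\bar v}\sqsubseteq\bot\ \ (v\in V),\qquad
A_\ell\sqsubseteq B_C\ \ (\ell\in C\in\varphi),\qquad
B_{C_1}\sqcap\dots\sqcap B_{C_m}\sqsubseteq A_g,
\]
where $\varphi=\{C_1,\dots,C_m\}$. These belong to $\mathcal{EL}$ with $\bot$,
where reasoning is polynomial \cite{BBL05}. For clash-free $S$, the least model
puts $o$ in $A_p$ for $p\in S^*$ and in $B_C$ for the clauses $C$ that $S$
meets, and puts nothing else in any concept name. A clash is still inconsistent.
So (\ref{key}) and step (2) are unchanged.
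\end{remark}

Killen and You approximate the atoms that are not unfounded by a set
$\Atmost_\K(T,F)\subseteq\KA(\K)$. Their second lower bound
\cite[Proposition 4.3]{KY21} concerns disjunctive rules when this set is
consistent with the ontology. We do not need the definition of $\Atmost_\K$,
because we can make all of $\KA(\K)$ consistent with the ontology. It suffices
to let the rules exclude clashes.

\begin{proposition}\label{disj}
Deciding whether an atom is unfounded w.r.t.\ the dependable partition
$(\emptyset,\emptyset)$ is coNP-hard for a class of disjunctive hybrid MKNF
knowledge bases with polynomial entailment in which $\OB_{\O,\KA(\K)}$, and
hence $\Atmost_\K(\emptyset,\emptyset)\cup\{\pi(\O)\}$, is consistent.
\end{proposition}

\begin{proof}
In the notation of the previous proof, take
\[
\O=\{\gamma\},\qquad
\P=\{\bfK v,\bfK\bar v\leftarrow\Not g\mid v\in V\}.
\]
By step (1), $\OB_{\O,S}$ has the least model $S^*$ for every
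$S\subseteq\KA(\K)$. This gives polynomial entailment, dependability and the
stated consistency. A head-cut selects at most one atom from each rule, so the
sets $\head(R)$ are now precisely the clash-free subsets of $L$. Such a head-cut
derives $g$ if and only if $\head(R)$ is covering. By Lemma~\ref{lem}, $g$ is
unfounded if and only if $\varphi$ is unsatisfiable.
\end{proof}

\begin{remark}
Clashes can also be excluded through $F$. Take a further atom $f$ and
\[
\O=\{\gamma\}\cup\{(v\wedge\bar v)\supset f\mid v\in V\},\qquad
\P=\{\bfK\ell\leftarrow\Not g,\Not f\mid\ell\in L\}.
\]
For every $S\subseteq\KA(\K)$, the least model of $\OB_{\O,S}$ is $S^*$, with
$f$ added if $S$ has a clash. So entailment is polynomial,
$\OB_{\O,\KA(\K)}$ is consistent, and $(\emptyset,\{f\})$ is dependable. For
this partition, a head-cut $R$ derives $g$ if and only if $\head(R)$ is covering
(condition 1) and clash-free (condition 2). By Lemma~\ref{lem}, deciding whether
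$g$ is unfounded is again coNP-hard. Corollary 4.1 of \cite{KY21} asserts in
particular that the greatest unfounded set of a normal knowledge base is
computable in polynomial time whenever $\Atmost_\K(T,F)$ is consistent with the
ontology. Unless $\mathrm{P}=\mathrm{NP}$, that assertion needs an additional
hypothesis when $F\neq\emptyset$.
\end{remark}

\section{Related Work}\label{related}

The lower bounds in Propositions~\ref{main} and~\ref{disj} are due to Killen and
You \cite{KY21}. From their reductions we retain the use of a goal atom, of one
atom per literal, and of one disjunctive rule per variable. Their normal
encoding also has an ``unassigned'' atom for each variable, exclusive-or
constraints, an atom for totality, rules that defeat each other through
negation, and a rule by which the goal supports itself. None of these is needed
here. Totality can be dropped because a clash-free covering set already
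certifies satisfiability. The self-supporting rule served to place the goal in
$\KA(\K)$; the body $\Not g$ does so without creating a positive dependency,
which is why Lemma~\ref{lem} applies. Their disjunctive bound uses a second
ontology with its own entailment analysis, whereas ours reuses $\gamma$ and
step~(1). We know of no other proof of these bounds. More recent work on hybrid
MKNF treats conflict-driven solving \cite{KKWY24} and classical negation in
rules \cite{SRG26}.

A consistent set of hypotheses that entails a goal is an abductive explanation,
so Lemma~\ref{lem} identifies unfoundedness with the absence of an explanation.
Selman and Levesque \cite{SL90} proved that finding an explanation over a given
set of assumptions is NP-hard for Horn theories. Eiter and Gottlob \cite{EG95}
classified propositional abduction more broadly, and Bienvenu \cite{Bie08}
studied the $\mathcal{EL}$ family. Encoding literals as mutually exclusive
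hypotheses, with one atom per clause as in Remark~\ref{dl}, is standard in that
literature, and we claim no novelty for it. One could obtain
Proposition~\ref{main} from Lemma~\ref{lem} by importing the hardness of Horn
abduction and a polynomial algorithm for Horn entailment. The proof above needs
neither: with the clause atoms merged into the single axiom $\gamma$, the
formula for $S^*$ does the work of both.

\section{Conclusion}\label{conclusion}

For normal rules without positive bodies and the empty partition, an atom is
unfounded exactly when no consistent set of heads entails it. This already
expresses unsatisfiability over an ontology with polynomial entailment, because
the ontology can test that a set of literals is clash-free and meets every
clause. Moving the first test into disjunctive heads gives the second lower
bound of Killen and You. Neither bound depends on positive loops, which are the
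usual reason for considering unfounded sets.

\end{document}
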